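# Workload-Optimal Histograms from Compressed Range Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

A workload of range queries over a domain of size $N$ has about $N^2/2$ weights. We ask how many bits of it must be retained in order to build, for data that arrives later, a histogram whose weighted square error is within a factor $1+\epsilon$ of the best $B$-bucket histogram. In particular, we ask how the answer changes if the histogram we build may have more than $B$ buckets.

With no extra buckets, the answer is $\tilde\Theta(N\min\{\sqrt B/\epsilon,\,1/\epsilon^2\})$. With $3B$ buckets it is $\tilde\Theta(N/\sqrt\epsilon)$. The dependence on $B$ disappears, and the dependence on $\epsilon$ is better than the $\Omega(N/\epsilon)$ needed just to estimate the error of one histogram. For fixed odd $B$, the exponent of $1/\epsilon$ falls from $1$ to $1/2$ at exactly $2B-1$ buckets.

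Our summaries are reweighted subsets of the queries, and they succeed with probability $2/3$ for each fixed data set. They are computed in polynomial time, but the histogram is extracted by exhaustive search. The lower bounds hold for arbitrary encodings. They assume $B\ge5$, weights as large as $N^7$, and $N$ at least a constant times $B/\epsilon$.

## 1 Introduction

A histogram approximates a signal $\mathbf A[0\cdots N-1]$ by a function that is constant on each of a few intervals, called buckets. Query optimizers use it to estimate range sums $\mathbf A(e)=\sum_{i\in e}\mathbf A[i]$, where $e=[x,y)$. Formally, a *range workload* gives each range an integer weight $0\le w_e\le M$, and the error of a histogram $\mathbf H$ is

$$\|\mathbf A-\mathbf H\|_w^2=\sum_e w_e\big(\mathbf A(e)-\mathbf H(e)\big)^2 .$$

We write $\Phi_B$ for the least error achievable with at most $B$ buckets.

Muthukrishnan, Strauss and Zheng [16] studied *point workloads*, in which every range has length one. Their algorithms use little space for the data but store the workload. They showed that this is unavoidable: a summary of the workload that is good for three buckets determines the weights to within a factor $1+O(\epsilon)$. They left range workloads open. Histograms have been optimized for special range workloads, such as hierarchical and uniform ones [12, 8, 15], but that work does not address the space taken by the workload. Workload compression has also been studied in database systems [7], with different objectives.

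Some bounds follow from graph sketching, because the error is a Laplacian quadratic form in the prefix sums of $\mathbf A-\mathbf H$. A spectral sparsifier [4] preserves the error of every histogram using $O(N/\epsilon^2)$ ranges. The error of one fixed histogram can be estimated from $\tilde O(N/\epsilon)$ bits [10, 5], and this requires $\Omega(N/\epsilon)$ bits [1]. Amplifying such a sketch to cover all choices of $B$ buckets costs $\tilde O(NB/\epsilon)$ bits.

All of these methods find a good histogram by estimating errors. The *linearly robust* representations of [16] suggest another route. They spend extra buckets until the residual is hard to improve, and one may hope that such a residual is insensitive to the details of the workload. Can extra buckets substitute for knowledge of the workload? If so, how many are needed, and how many bits do they save?

Our contributions are as follows. Let $K$ be the number of buckets in the output. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(NM/\epsilon)$. The lower bounds in this list assume $B\ge5$, $M\ge N^7$ and $N\ge CK/\epsilon$, and $C,c_0$ denote positive absolute constants.

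- (No extra buckets.) For $K=B$, the optimal size is $\tilde\Theta(N\min\{\sqrt B/\epsilon,1/\epsilon^2\})$ bits.

- (Twice the buckets.) For fixed odd $B$, the optimal size is $\tilde\Theta(N/\epsilon)$ for all $B\le K\le 2B-2$. It is $\tilde\Theta(N/\sqrt\epsilon)$ for $K=2B-1$.

- (Three times the buckets.) For $K=3B$, the optimal size is $\tilde\Theta(N/\sqrt\epsilon)$, however large $B$ is. This is our main result.

- (Many more buckets.) For $K=\kappa B$ with $\kappa\ge3$, size $\tilde O(N+N/\sqrt{\kappa\epsilon})$ suffices. This is tight when $\epsilon\kappa^3\le c_0$ and when $\kappa\ge1/\epsilon$. We do not determine the optimal size between these two ranges.

These are bounds on space. The encoder sees the whole workload, and the decoder solves $N^{O(K)}$ least-squares problems.

The main step is to show that, under every workload, the error of a robust histogram is spread over the ranges according to a profile that does not depend on the data. Its proof adapts the harmonic-measure argument that Schild, Rao and Srivastava [18] used to localize electrical flows, with a random elimination order as in [13].

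Three other ideas are borrowed. Sparsifying by repeated low-discrepancy rounding is from [17, 14], and our form of the rounding step is from [9]. Mixing two candidates to obtain a second-order error is Audibert's idea [2], developed further in [6, 11]. Random bipartite blocks are used for lower bounds in [1].

Section 2 gives definitions and known results. Section 3 presents the algorithm, Section 4 treats the case $K=B$, and Section 5 gives the lower bounds. Section 6 lists open problems. All proofs are in the appendix.

## 2 Preliminaries

Throughout, $1\le B\le K\le N$, $N\ge2$ and $0<\epsilon\le1/8$. Bucket heights are real numbers.

### 2.1 Definitions

**Definition 1** *Inner product and jumps: Let $\langle\mathbf X,\mathbf Y\rangle_w=\sum_e w_e\mathbf X(e)\mathbf Y(e)$. Let $|\mathbf X|$ be the number of jumps of $\mathbf X$, that is, of indices $i\ge1$ with $\mathbf X[i]\ne\mathbf X[i-1]$.*

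Thus $\mathbf X$ has at most $B$ buckets exactly when $|\mathbf X|\le B-1$, and $|\mathbf X+\mathbf Y|\le|\mathbf X|+|\mathbf Y|$. We drop the subscript when the workload is $w$. A *sub-workload* is a nonnegative real weight vector $\tilde w$ whose support lies in that of $w$.

**Definition 2** *A $(B,K,\epsilon)$-scheme of size $S$ consists of an encoder, which maps $w$ to a string of $S$ bits, and a decoder, which maps that string and a signal $\mathbf A$ to a histogram $\mathbf H$ with at most $K$ buckets. For every fixed $w$ and $\mathbf A$, we require $\|\mathbf A-\mathbf H\|_w^2\le(1+\epsilon)\Phi_B$ with probability at least $2/3$.*

Our lower bounds allow the encoder and decoder to share random bits. All our size bounds are at least of order $N$, so the decoder can afford to store $\mathbf A$, and the stream model of the data does not matter.

### 2.2 Lemmas from previous work

We write $\zeta$ for a standard Gaussian vector.

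**Lemma 3** ([3] and [20, Corollary 8.6.3]) *Given vectors $u_1,\dots,u_n$ of norm at most 1 in a Euclidean space, one can sample signs $\xi_i\in\{\pm1\}$ in polynomial time so that, for every seminorm $\nu$,*
$$\mathbb E\,\nu\Big(\sum_i\xi_iu_i\Big)\le C\,\mathbb E\,\nu(\zeta).$$

Here [3] gives $\mathbb E\exp\langle\theta,\sum_i\xi_iu_i\rangle\le\exp(20\|\theta\|^2)$ for all $\theta$. Talagrand's subgaussian comparison inequality [20] turns this into the stated form.

**Lemma 4** ([19]) *For symmetric $n\times n$ matrices $X_i$, we have $\mathbb E\|\sum_i\zeta_iX_i\|\le\sqrt{2\ln(2n)}\,\|\sum_iX_i^2\|^{1/2}$ in operator norm.*

**Lemma 5** ([4]) *Every workload has a sub-workload $\tilde w$ on $O(N/\epsilon^2)$ ranges, computable in polynomial time, with $\|\mathbf X\|_{\tilde w}^2\in(1\pm\epsilon)\|\mathbf X\|_w^2$ for all $\mathbf X$.*

## 3 Algorithm

The encoder gives each range a score and splits the range into copies in proportion to its score. It then repeatedly discards half of the copies in a balanced way. The decoder outputs the average of two histograms fitted to the surviving ranges. Robust histograms appear only in the analysis.

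### 3.1 Notation and Basics

Let $\mathcal H$ be the Euclidean space obtained from $\langle\cdot,\cdot\rangle_w$ by identifying signals at distance zero. Sums over $e$ run over the ranges of positive weight. Define $b_e\in\mathcal H$ by $\langle b_e,\mathbf X\rangle=\sqrt{w_e}\,\mathbf X(e)$. Then
$$\sum_e b_eb_e^{T}=I,\qquad \sum_e\|b_e\|^2=\dim\mathcal H\le N .$$

### 3.2 Robust Representations

We use a variant of the linear robustness of [16] in which the permitted improvement is charged per jump.

**Definition 6** *A histogram $\mathbf F$ is $(\lambda,m)$-robust for $\mathbf A$ if its residual $\mathbf R=\mathbf A-\mathbf F$ satisfies*
$$\langle\mathbf R,\mathbf X\rangle^2\le\lambda\,|\mathbf X|\,\|\mathbf X\|^2\qquad\text{whenever }|\mathbf X|\le m .$$

Equivalently, adding a histogram with $j\le m$ jumps to $\mathbf F$ lowers the error by at most $\lambda j$. An optimal histogram need not be robust for small $\lambda$. With a few more buckets, however, we can bound $\lambda$ in terms of the slack $g$ by which we beat the target error.

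**Lemma 7** *Suppose $\Phi_B>0$, and let $P=\epsilon\Phi_B/(2B)$ and $m>0$. There are an integer $0\le k\le m\ln(4/\epsilon)$, a number $g>0$, and a $(2g/m+P,\,m)$-robust histogram $\mathbf F$ with at most $B+k$ buckets, such that $\|\mathbf A-\mathbf F\|^2\le\Phi_B$ and*
$$\|\mathbf A-\mathbf F\|^2+P(B+k)+g=(1+\epsilon)\Phi_B .$$

The next lemma is the main step. It splits the error on each range into two parts. One part is bounded range by range for every robust histogram. The other is a linear function of the residual, with small coefficients that the encoder knows.

**Lemma 8** *Given $w$ and $0<m\le N$, one can compute in randomized polynomial time scores $\tau_e>0$ and vectors $c_e\in\mathcal H$ such that $\sum_e\tau_e=O(N\log^5N)$ and*
$$\|b_e\|^2\le\tau_e,\qquad\|c_e\|^2\le\tau_e/m. \tag{1}$$
*Moreover, for every signal and every $\lambda$, the residual $\mathbf R$ of every $(\lambda,m)$-robust histogram satisfies*
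$$\langle b_e-c_e,\mathbf R\rangle^2\le\lambda\tau_e\qquad\text{for all } e. \tag{2}$$

### 3.3 Compressing the Workload

**Lemma 9** *Let $0<m\le N$, and let $d\ge C\log N$ be a power of two. In time polynomial in $N$, $d$ and $\log M$, one can sample a sub-workload $\tilde w$ on $O(dN\log^5N)$ ranges with the following property. Fix the residual $\mathbf R$ of a $(\lambda,m)$-robust histogram. With probability at least $2/3$, every $\mathbf X$ satisfies*
$$0.9\|\mathbf X\|^2\le\|\mathbf X\|_{\tilde w}^2\le1.1\|\mathbf X\|^2, \tag{3}$$
$$\big|\langle\mathbf R,\mathbf X\rangle_{\tilde w}-\langle\mathbf R,\mathbf X\rangle\big|\le\sigma\sqrt{|\mathbf X|+1}\,\|\mathbf X\|,\qquad\sigma^2=C\log N\left(\frac\lambda d+\frac{\|\mathbf R\|^2}{d^2m}\right). \tag{4}$$

The slack $g$ will pay for the term $\lambda/d$. In the other term, the factor $d^2$ leads to $\sqrt\epsilon$, and the factor $m$ cancels the dependence on $B$.

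### 3.4 Extracting the Histogram

Equation (3) estimates errors only to within ten percent, so minimizing the error under $\tilde w$ is not enough. We add a reward for using two histograms that are far apart.

**Lemma 10** *Fix $p\ge0$ and an integer $J\ge0$, and let $f(\mathbf Y)=\|\mathbf A-\mathbf Y\|_{\tilde w}^2+p|\mathbf Y|$. Among pairs of histograms with at most $J$ jumps each, let $\mathbf H_1,\mathbf H_2$ minimize*
$$f(\mathbf H_1)+f(\mathbf H_2)-\tfrac14\|\mathbf H_1-\mathbf H_2\|_{\tilde w}^2 .$$
*Then $\mathbf H=(\mathbf H_1+\mathbf H_2)/2$ satisfies, for every $\mathbf F$ with $|\mathbf F|\le J$,*
$$\|\mathbf A-\mathbf H\|_{\tilde w}^2+\tfrac p2|\mathbf H|+\tfrac14\|\mathbf H-\mathbf F\|_{\tilde w}^2\le f(\mathbf F).$$

### 3.5 Main Results, Extra Buckets

**Theorem 11** *Let $K\ge2B-1$ and $t=K-2B+2$. There is a $(B,K,\epsilon)$-scheme whose summary is a sub-workload on*
$$O\!\left(N\Big(\frac Kt+\sqrt{\frac B{t\epsilon}}\Big)\log^6N\,\log\frac1\epsilon\right)$$
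*ranges, each stored in $O(\log(NM/\epsilon))$ bits. The encoder runs in polynomial time, and the decoder solves $N^{O(K)}$ least-squares problems. In particular, the size is $\tilde O(NB+N\sqrt{B/\epsilon})$ for $K=2B-1$, and $\tilde O(N+N/\sqrt{\kappa\epsilon})$ for $K=\kappa B\ge3B$.*

## 4 No Extra Buckets

When $K=B$ we preserve the error of every candidate. The same halving procedure does this at a cost of $\sqrt B$ rather than $B$. A comparable square-root dependence appears in [14], for unweighted graphs and test vectors known in advance.

**Theorem 12** *There is a $(B,B,\epsilon)$-scheme whose summary is a sub-workload on $O(N\min\{\sqrt{B\log N}/\epsilon,\,1/\epsilon^2\})$ ranges, each stored in $O(\log(NM/\epsilon))$ bits.*

## 5 Lower Bounds

Heavy ranges can tie distant parts of a histogram together, so that changing one value costs many buckets. We express this as follows.

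**Definition 13** *A network is a simple graph in which each node $v$ has an integer multiplicity $k_v\ge1$. A request gives each node two integer free values $\alpha_v,\alpha'_v\in[-N,N]$, possibly equal. For an assignment $z$ of reals to the nodes, let*
$$Q(z)=\sum_{uv\text{ an edge}}(z_u-z_v)^2,\qquad \operatorname{price}(z)=\sum_v2k_v\big([z_v\ne\alpha_v]+[z_v\ne\alpha'_v]\big).$$

**Lemma 14** *Let $N\ge\max\{20,1/\epsilon\}$, $M\ge N^7$ and $4\sum_vk_v<N$. A network can be represented by a workload, and a request by a signal that does not depend on the edges, so that the following holds. Let $z^*$ have price at most $B-1$. From any $K$-bucket histogram of error at most $(1+\epsilon)\Phi_B$, one can compute, without knowing the edges or $z^*$, an assignment $z$ with*
$$\operatorname{price}(z)\le K-1,\qquad Q(z)\le(1+2\epsilon)Q(z^*).$$

With few buckets, we can force the decoder to choose between two free values when it would prefer their average.

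**Theorem 15** *Let $B\ge3$, $M\ge N^7$ and $N\ge CK/\epsilon$.*

*(i) If $K=B$, every scheme has size $\Omega(N\min\{\sqrt B/\epsilon,1/\epsilon^2\})$.*

*(ii) If $B$ is odd and $K\le2B-2$, every scheme has size $\Omega(N/(B\epsilon))$.*

With many buckets, we must instead make sure that the extra ones gain little.

**Theorem 16** *Let $B\ge5$, $M\ge N^7$, $N\ge CK/\epsilon$ and $\kappa=K/B$. If $\epsilon\kappa^3\le c_0$, every $(B,K,\epsilon)$-scheme has size $\Omega(N/\sqrt{\kappa\epsilon})$.*

Finally, linear size is necessary even with very many buckets, already in the setting of [16].

**Theorem 17** *Let $B\ge3$ and $N\ge CK$. Every $(B,K,\epsilon)$-scheme has size $\Omega(N)$, even for point workloads with weights in $\{0,1\}$.*

If $K\le3B$ and the condition $\epsilon\kappa^3\le c_0$ fails, then $\epsilon$ is bounded below by a constant, and Theorem 17 gives $\Omega(N/\sqrt\epsilon)$. All the bounds listed in Section 1 now follow from Theorems 11, 12 and 15–17.

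## 6 Concluding Remarks

Under the assumptions of Section 1, tripling the number of buckets reduces the optimal size of a range workload summary from $\tilde\Theta(N\min\{\sqrt B/\epsilon,1/\epsilon^2\})$ to $\tilde\Theta(N/\sqrt\epsilon)$.

Two parts of the trade-off remain open. One is $\epsilon^{-1/3}\lesssim K/B\lesssim\epsilon^{-1}$. The other is the dependence on $B$ when $B<K<3B$. Also, the scores of Lemma 8 depend on the entire workload, and we do not know the space needed by an encoder that makes a single pass over a query log.

## A Appendix—Proofs

**Proof of Lemma 7.** For integers $k\ge0$ let
$$g(k)=(1+\epsilon)\Phi_B-\Phi_{B+k}-P(B+k).$$
Then $g(0)=\epsilon\Phi_B/2$ and $g(k)\le2\Phi_B$. Choose $k$ to maximize $g(k)e^{-k/m}$, and put $g=g(k)$. Comparison with $k=0$ gives $g>0$ and $e^{k/m}\le4/\epsilon$. Let $\mathbf F$ be optimal with $B+k$ buckets. Only robustness remains to be checked.

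Suppose $|\mathbf X|=j\le m$ and $\|\mathbf X\|\neq0$. Adding the best multiple of $\mathbf X$ to $\mathbf F$ lowers the error by $\langle\mathbf R,\mathbf X\rangle^2/\|\mathbf X\|^2$. This is at most
$$\Phi_{B+k}-\Phi_{B+k+j}=g(k+j)-g+Pj\le(e^{j/m}-1)g+Pj\le(2g/m+P)j.\qquad∎$$

**Proof of Lemma 8.** Regard $w$ as a weighted graph on the $n=N+1$ endpoints $0,\dots,N$, with Laplacian $L$. A function $h$ on the endpoints defines the signal $\partial h[i]=h(i+1)-h(i)$. Every signal has this form. We have $\partial h([x,y))=h(y)-h(x)$, $\langle\partial h,\partial h'\rangle=h^TLh'$, and $|\partial h|\le3|\operatorname{supp}h|$.

*An orthogonal basis.* Order the endpoints as $v_0,\dots,v_N$ and let $T_k=\{v_0,\dots,v_k\}$. Let $h_k(x)$ be the probability that the weighted random walk from $x$ reaches $T_k$ and first does so at $v_k$. Then $h_k(v_k)=1$, $h_k$ vanishes on $T_{k-1}$, and $Lh_k$ is supported on $T_k$. So the $h_k$ form a basis, and $h_k^TLh_j=0$ for $j<k$.

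Let $E_k=\|\partial h_k\|^2$. The signals $\psi_k=\partial h_k/\sqrt{E_k}$ with $E_k>0$ form an orthonormal basis of $\mathcal H$. Put $U_{ek}=\langle b_e,\psi_k\rangle$. The matrix $U$ has orthonormal columns, and $b_e=\sum_kU_{ek}\psi_k$.

*Choice of order.* Take a uniformly random order and reveal it from the end. Given $v_{k+1},\dots,v_N$, the endpoint $v_k$ is uniform in $T_k$, so $h_k(x)$ has conditional expectation at most $1/(k+1)$. Since $e^y\le1+2y$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_kh_k(x)\Big)\le\prod_{k=0}^N\Big(1+\frac2{k+1}\Big)=O(n^2).$$
By Markov's inequality and a union bound, with probability at least $1/2$ we have $\sum_kh_k(x)\le\Lambda=O(\log N)$ for all $x$. This can be checked, and we fix such an order. With $\mu_k=\sum_xh_k(x)\ge1$, we get $\sum_k\mu_k\le n\Lambda$. From now on we consider only indices with $E_k>0$.

*An energy identity.* The vector $Lh_k$ sums to zero and is supported on $T_k$, where $h_k$ is the indicator of $v_k$. Also $(Lh_k)(v_k)=E_k$. Hence, for any function $\varphi$,
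$$\langle\partial h_k,\partial(\varphi\circ h_k)\rangle=E_k\big(\varphi(1)-\varphi(0)\big). \tag{5}$$
If $\varphi$ is nondecreasing and 1-Lipschitz, a term-by-term comparison gives
$$\|\partial(\varphi\circ h_k)\|^2\le E_k\big(\varphi(1)-\varphi(0)\big). \tag{6}$$

For $e=[x,y)$ let $q_{ek}=\max\{h_k(x),h_k(y)\}+1/n$, so that $\sum_kq_{ek}\le2\Lambda+1$. The function $\varphi(s)=\ln(s+1/n)$ has slope at least $1/q_{ek}$ between $h_k(x)$ and $h_k(y)$. So (5) gives $\sum_eU_{ek}^2/q_{ek}\le\ln(n+1)$. Define $\omega_e=\big(\sum_k|U_{ek}|\sqrt{\mu_k}\big)^2$. By Cauchy–Schwarz,
$$\sum_e\omega_e\le(2\Lambda+1)\sum_k\mu_k\sum_e\frac{U_{ek}^2}{q_{ek}}=O(N\log^3N). \tag{7}$$

*Slicing the basis.* Let $\Theta_k$ be the set of $\theta\in\{\frac12,\frac14,\dots\}$ with $\theta\ge3\mu_k/m$, and let $\theta_k=\min(\Theta_k\cup\{1\})$. Then $|\Theta_k|\le\log_2N$ and $\theta_k<6\mu_k/m$. Write
$$h_k=\min\{h_k,\theta_k\}+\sum_{\theta\in\Theta_k}h_{k,\theta},\qquad h_{k,\theta}=\min\{h_k,2\theta\}-\min\{h_k,\theta\}.$$
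The slice $h_{k,\theta}$ is supported on at most $\mu_k/\theta$ endpoints, so $|\partial h_{k,\theta}|\le3\mu_k/\theta\le m$. By (6), $\|\partial h_{k,\theta}\|^2\le\theta E_k$. Robustness therefore gives $\langle\mathbf R,\partial h_{k,\theta}\rangle^2\le3\lambda\mu_kE_k$, whatever the value of $\theta$.

Let $\rho_k=\partial\min\{h_k,\theta_k\}/\sqrt{E_k}$. Summing over the slices, and using (6) once more, we obtain
$$|\langle\mathbf R,\psi_k-\rho_k\rangle|\le\sqrt{3\lambda\mu_k}\,\log_2N,\qquad\|\rho_k\|^2\le6\mu_k/m .$$

Now set $c_e=\sum_kU_{ek}\rho_k$. The first inequality gives $\langle b_e-c_e,\mathbf R\rangle^2\le3\lambda\omega_e\log_2^2N$. Since $U$ has orthonormal columns, the second gives $\sum_e\|c_e\|^2=\sum_k\|\rho_k\|^2\le6n\Lambda/m$. Together with (7), this proves the lemma for
$$\tau_e=\|b_e\|^2+m\|c_e\|^2+3\omega_e\log_2^2N.\qquad∎$$

**Proof of Lemma 9.** *The procedure.* Let $2^{j_0}$ be the least power of two that is at least $\max\{N,d\}$. At level $j_0$, replace each range $e$ by $n_e=\lceil2^{j_0}\tau_e\rceil$ copies, each with multiplier $\gamma=1/n_e$. For a copy $i$ of $e$, write $b_i,c_i,\tau_i$ for $b_e,c_e,\tau_e$. At level $j$ we maintain two invariants: $\gamma_i\le2^{-j}/\tau_i$, and there are at most $2^j(N+\sum_e\tau_e)$ copies.

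By (1), the matrices $V_i=2^j\sqrt m\,\gamma_ib_ic_i^T$ have Frobenius norm at most 1. Apply Lemma 3 to the vectors $(\mathbf 1_i,V_i)/\sqrt2$, where $\mathbf 1_i$ is the coordinate vector of copy $i$. Keep the smaller sign class and double its multipliers. This gives level $j-1$ and preserves both invariants.

Stop when $2^j=d$, and let $\tilde w_e$ be $w_e$ times the sum of the multipliers of the remaining copies of $e$. This is a rational number with $O(\log(NMd))$ bits.

Let $G_j=\sum_i\gamma_ib_ib_i^T$ at level $j$, and let $G$ be its final value. Then $G_{j_0}=I$, $\langle\mathbf X,\mathbf Y\rangle_{\tilde w}=\langle\mathbf X,G\mathbf Y\rangle$, and
$$G_{j-1}-G_j=\pm\sum_i\xi_i\gamma_ib_ib_i^T. \tag{8}$$
The overall sign does not affect any seminorm.

*Proof of (3).* We have $\sum_i(\gamma_ib_ib_i^T)^2\preceq2^{-j}G_j$. Put $a_j=\mathbb E\|G_j-I\|$. Lemmas 3 and 4 and Jensen's inequality give
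$$a_{j-1}\le a_j+O\Big(\sqrt{2^{-j}(1+a_j)\log N}\Big).$$
Summing the geometric series, we find by induction that every $a_j$ is $O(\sqrt{\log N/d})$, which is at most $1/100$. So (3) holds with probability at least $0.9$.

*Proof of (4).* For $y\in\mathcal H$ define
$$\|y\|_*=\sup_{\|\mathbf X\|\ne0}\frac{|\langle y,\mathbf X\rangle|}{\|\mathbf X\|\sqrt{|\mathbf X|+1}} .$$
Signals with $k$ jumps lie in at most $N^k$ subspaces of dimension at most $k+1$. If $y$ is a centered Gaussian vector with covariance $\preceq s^2I$, Gaussian concentration therefore gives
$$\Pr\big[\|y\|_*>s(1+u)\big]\le\sum_{k\ge0}N^ke^{-(k+1)u^2/2}.$$
Hence $\mathbb E\|y\|_*=O(s\sqrt{\log N})$.

By (8),
$$\pm(G_{j-1}-G_j)\mathbf R=\sum_i\xi_i\gamma_i\langle b_i-c_i,\mathbf R\rangle\,b_i+\frac1{2^j\sqrt m}\Big(\sum_i\xi_iV_i\Big)\mathbf R .$$
Condition on level $j$ and apply Lemma 3 to the $*$-norm of each term. In the first term, $\xi$ is replaced by a Gaussian vector, and by (2) the resulting covariance is $\preceq\lambda2^{-j}G_j$. In the second, $\sum_i\xi_iV_i$ is replaced by a standard Gaussian matrix, and the covariance is $\|\mathbf R\|^2I/(4^jm)$.

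Since $\mathbb E\|G_j\|\le2$, summing over the levels gives
$$\mathbb E\|(G-I)\mathbf R\|_*=O\!\left(\sqrt{\log N}\Big(\sqrt{\frac\lambda d}+\frac{\|\mathbf R\|}{d\sqrt m}\Big)\right).$$
By Markov's inequality, (4) holds with probability at least $0.9$. ∎

**Proof of Lemma 10.** All norms here are under $\tilde w$. For each of the $N^{O(J)}$ choices of boundaries, the objective is a nonnegative quadratic in the heights, so the minimum is attained.

Let $\Delta=\|\mathbf H_1-\mathbf H_2\|^2$. Comparing with the pairs $(\mathbf H_1,\mathbf F)$ and $(\mathbf F,\mathbf H_2)$ gives
$$f(\mathbf H_2)-\tfrac\Delta4\le f(\mathbf F)-\tfrac14\|\mathbf H_1-\mathbf F\|^2,\qquad f(\mathbf H_1)-\tfrac\Delta4\le f(\mathbf F)-\tfrac14\|\mathbf H_2-\mathbf F\|^2 .$$
Average these inequalities. By the parallelogram law, the left side becomes $\|\mathbf A-\mathbf H\|^2+\frac p2(|\mathbf H_1|+|\mathbf H_2|)$, and $|\mathbf H|\le|\mathbf H_1|+|\mathbf H_2|$. By convexity, the right side is at most $f(\mathbf F)-\frac14\|\mathbf H-\mathbf F\|^2$. ∎

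**Proof of Theorem 11.** Let $m=t/(3\ln(4/\epsilon))$, so that $m\le K$. For a large constant $C'$, let $d$ be the least power of two with
$$d\ge C'\left(\frac{K\log N}m+\sqrt{\frac{B\log N}{\epsilon m}}\right).$$
The encoder stores the sub-workload of Lemma 9, which has the claimed size. The decoder computes the least $B$-bucket error $\tilde\Phi$ under $\tilde w$. It outputs the histogram $\mathbf H$ of Lemma 10 for $J=\lfloor(K-1)/2\rfloor$ and $p=\epsilon\tilde\Phi/(5B)$. This histogram has at most $2J+1\le K$ buckets.

If $\Phi_B=0$, then $p=0$, and Lemma 10 gives $\|\mathbf A-\mathbf H\|_{\tilde w}=0$. Then (3) gives $\|\mathbf A-\mathbf H\|=0$.

Otherwise take $\mathbf F,k,g,P$ from Lemma 7. They do not depend on the encoder's random choices, so we may assume (3) and (4) for $\mathbf R=\mathbf A-\mathbf F$ and $\lambda=2g/m+P$. Since $k\le t/3$, we have $2k\le t-1$, and hence $|\mathbf F|\le B+k-1\le J$.

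By (3), $0.36P\le p\le0.44P$. Also $\|\mathbf R\|^2\le\Phi_B=2BP/\epsilon$. The choice of $d$ now gives
$$8\sigma^2\le8C\log N\left(\frac{2g}{md}+\frac Pd+\frac{2BP}{\epsilon d^2m}\right)\le\frac g{2K}+\frac p2 . \tag{9}$$

Let $\mathbf X=\mathbf H-\mathbf F$. Expanding $\|\mathbf A-\mathbf H\|^2_{\tilde w}=\|\mathbf R-\mathbf X\|^2_{\tilde w}$ in Lemma 10 yields
$$\tfrac54\|\mathbf X\|_{\tilde w}^2-2\langle\mathbf R,\mathbf X\rangle_{\tilde w}\le p|\mathbf F|-\tfrac p2|\mathbf H| .$$
By (3), $\frac54\|\mathbf X\|_{\tilde w}^2\ge\frac98\|\mathbf X\|^2$. Using (4), then (9) and $|\mathbf H|+|\mathbf F|+1\le2K$, we get
$$\begin{aligned}
\|\mathbf A-\mathbf H\|^2-\|\mathbf R\|^2&=\|\mathbf X\|^2-2\langle\mathbf R,\mathbf X\rangle\\
&\le p|\mathbf F|-\tfrac p2|\mathbf H|-\tfrac18\|\mathbf X\|^2+2\sigma\sqrt{|\mathbf X|+1}\,\|\mathbf X\|\\
&\le p|\mathbf F|-\tfrac p2|\mathbf H|+8\sigma^2\big(|\mathbf H|+|\mathbf F|+1\big)\\
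&\le\tfrac32p\big(|\mathbf F|+1\big)+g\\
&\le P(B+k)+g .
\end{aligned}$$
By Lemma 7, $\|\mathbf A-\mathbf H\|^2\le(1+\epsilon)\Phi_B$. For the last claim of the theorem, note that $t\ge K/3$ when $K\ge3B$. ∎

**Proof of Theorem 12.** The decoder outputs an optimal $B$-bucket histogram under $\tilde w$. It suffices that $\tilde w$ preserve the error of every $B$-bucket histogram to within a factor $1\pm\epsilon/3$. Lemma 5, followed by rounding of the weights, achieves this with $O(N/\epsilon^2)$ ranges.

For the other bound, run the procedure of Lemma 9 with $m=1$, $c_e=b_e$ and $\tau_e=\|b_e\|^2$. These satisfy (1), and at most $2dN$ ranges remain. Now (8) reads $G_{j-1}-G_j=\pm2^{-j}\sum_i\xi_iV_i$.

For a matrix $Z$, let $\nu(Z)$ be the supremum of $|\langle\mathbf Y,Z\mathbf Y\rangle|$ over all $\mathbf Y=s\mathbf A-\mathbf H$ with $s$ real, $|\mathbf H|<B$ and $\|\mathbf Y\|\le1$. These vectors lie in at most $N^B$ subspaces of dimension at most $B+1$. The compression of a standard Gaussian matrix to one such subspace has expected operator norm $O(\sqrt B)$, and this norm is a 1-Lipschitz function of the entries. Gaussian concentration gives $\mathbb E\,\nu(\zeta)=O(\sqrt{B\log N})$.

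By Lemma 3, summed over the levels, $\mathbb E\,\nu(G-I)=O(\sqrt{B\log N}/d)$. Take $d$ to be a large constant times $\sqrt{B\log N}/\epsilon$ and apply Markov's inequality. ∎

**Proof of Lemma 14.** Give node $v$ exactly $k_v$ of the slots $r=0,1,\dots,\sum_vk_v-1$. The *class* of $v$ consists of the endpoints $4r+2$ and $4r+3$ of its slots. All other endpoints form a *ground* class. Choose a representative in each class, with $0$ representing ground.

Join every other endpoint to its representative by a range of weight $N^7$. For each edge of the network, join the two representatives by a range of weight 1. For each slot $r$ of $v$, set $\mathbf A[4r+1]=-\alpha_v$ and $\mathbf A[4r+3]=\alpha'_v$. The rest of $\mathbf A$ is zero.

Given $z$, let $h$ equal $z_v$ on the class of $v$ and $0$ on ground, and let $\mathbf H_z=\mathbf A+\partial h$. In slot $r$ of $v$,
$$\mathbf H_z[4r+1]=z_v-\alpha_v,\qquad\mathbf H_z[4r+3]=\alpha'_v-z_v,$$
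and $\mathbf H_z$ is zero elsewhere. So $|\mathbf H_z|=\operatorname{price}(z)$, and $\mathbf H_z$ has error $Q(z)$. In particular $\Phi_B\le Q(z^*)$. The assignment $\alpha$ has the least possible price, so also $\Phi_B\le Q(\alpha)\le2N^4$.

Conversely, let $\mathbf H$ have error $Z\le(1+\epsilon)\Phi_B$, and put $\beta=\sqrt{Z/N^7}<1/8$. Let $z_v$ be the prefix sum of $\mathbf H-\mathbf A$ at the representative of $v$. The ranges of weight 1 give $Q(z)\le Z$. The heavy ranges give $|\mathbf H[i]-\mathbf H_z[i]|\le2\beta$ for all $i$.

If $\mathbf H[4r+1]$ equals a neighboring entry for some slot $r$ of $v$, then $|z_v-\alpha_v|\le4\beta$, and we reset $z_v$ to $\alpha_v$. Treat $\mathbf H[4r+3]$ and $\alpha'_v$ in the same way. The two rules cannot conflict, because free values are integers and $8\beta<1$.

After the resets, each term of $\operatorname{price}(z)$ is matched by its own jumps of $\mathbf H$, so $\operatorname{price}(z)\le K-1$. The resets increase $\sqrt{Q(z)}$ by at most $8\beta N\le\epsilon\sqrt Z/10$. Hence $Q(z)\le(1+\epsilon/10)^2Z\le(1+2\epsilon)Q(z^*)$. ∎

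The next two proofs use a standard fact. Suppose the workload is built from independent uniform signs $s_i$. Let $Y$ consist of the $S$-bit summary together with all random bits of the scheme, and let $\bar s_i=\mathbb E[s_i\mid Y]$. By Pinsker's inequality and independence,
$$\sum_i\mathbb E\,\bar s_i^{\,2}\le2\sum_iI(s_i;Y)\le2S. \tag{10}$$

In both proofs the network has *rows* $i$ and *columns* $u$. A row is one node, and a column is a pair of nodes $u^+,u^-$. If row $i$ *meets* column $u$, then $i$ is joined to $u^{s_{iu}}$, where $s_{iu}$ is a random sign. Free values that we do not mention are zero.

**Proof of Theorem 15.** In case (i), let $a=\min\{\lfloor\sqrt{(B-1)/2}\rfloor,\lfloor1/(8\epsilon)\rfloor\}$ and give every node multiplicity $k=1$. In case (ii), let $a=1$ and give every node multiplicity $k=(B-1)/2$. Put
$$b=a^2,\qquad D=b\lfloor1/(8\epsilon a)\rfloor,$$
so that $a/(16\epsilon)\le D\le a/(8\epsilon)$.

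A block has $D$ rows and $D$ columns, and each of its rows meets each of its columns. Its rows are divided into groups of size $b$. In case (i) we also include $\lfloor(B-1)/2\rfloor-b$ isolated nodes in the network. There is room for $\Omega(N/(kD))$ blocks, and so for $\Omega(ND/k)$ signs.

A request selects a column $u$ and a group $T$ in one block. Both free values of $u^\pm$ are $\pm a$. The rows in $T$ and the isolated nodes have free values $1$ and $-1$.

An assignment that uses only free values has price $2\lfloor(B-1)/2\rfloor\le B-1$. Any other assignment costs at least $2k$ more, which exceeds $K-1$ in both cases. So the assignment $z$ of Lemma 14 uses only free values. For such assignments,
$$Q(z)=2Db-2a\sum_{i\in T}s_{iu}z_i .$$

Take $z^*_i=s_{iu}$ on $T$. Then $Q(z^*)\le2Db$, and each wrong sign in $z$ adds $4a$. When the scheme succeeds, at most $4\epsilon Db/(4a)\le b/8$ signs are wrong.

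Every sign belongs to exactly one request. So the signs can be guessed from $Y$ with average success probability at least $\frac23\cdot\frac78=\frac7{12}$. The average of $\mathbb E|\bar s_{iu}|$ is then at least $1/6$, and (10) gives $S=\Omega(ND/k)$. This is the claimed bound in both cases. ∎

**Proof of Theorem 16.** Let $b=\lfloor(B-1)/4\rfloor$, so that $K/b\le8\kappa$, and let $D=\lfloor1/(200\sqrt{\kappa\epsilon})\rfloor$. If $c_0$ is small enough, then $D\ge2500\kappa$. Choose a prime $q$ with $DK/b\le q\le2DK/b$, and note that $q\ge D$.

*The network.* The columns of a block are the points of $\{0,\dots,D-1\}\times\mathbb F_q$. The graphs of affine functions form $q^2$ lines. Each line has $D$ points, each point is on $q$ lines, and two lines share at most one point. For each line there are $b$ rows, which meet exactly the points of that line. Rows have multiplicity 1, and column nodes have multiplicity $K$.

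The total multiplicity of a block is $bq^2+2DqK\le3bq^2=O(K/\epsilon)$. A block holds $bq^2D$ signs, so there is room for $\Omega(ND)$ signs in all.

*The request.* Fix a line in one block, and let $T$ be its set of $b$ rows. Choose independent uniform signs $a_u$ for its points, and let $a_u=0$ for all other columns. Both free values of $u^\pm$ are $\pm a_u$.

An assignment of price at most $K-1$ leaves every column node at its free value and has at most $K/4$ nonzero rows. With $y_i=\sum_{u\text{ meeting }i}s_{iu}a_u$, it satisfies
$$Q(z)=Q_0+\sum_{\text{rows }i}\big(Dz_i^2-2z_iy_i\big),\qquad Q_0=Dbq\le2D^2K .$$

Write $y=(y_i)_{i\in T}$ and $\hat y=(Dz_i)_{i\in T}$, and use Euclidean norms. The assignment $z^*$ with $z_i^*=y_i/D$ on $T$ and free values elsewhere has price at most $4b\le B-1$. Its value is $Q(z^*)=Q_0-\|y\|^2/D$.

A row outside $T$ has $|y_i|\le1$, so it lowers $Q$ by at most $1/D$. Hence
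$$Q(z)\ge Q(z^*)+\frac{\|\hat y-y\|^2}D-\frac K{4D}.$$
When the scheme succeeds, Lemma 14 therefore gives
$$\|\hat y-y\|^2\le\frac K4+2\epsilon DQ_0\le bD\Big(\frac{2\kappa}D+32\epsilon\kappa D^2\Big)\le\frac{bD}{625}.$$

*Information.* Let $\eta=\hat y/\|\hat y\|$, with $\eta=0$ if this is undefined. It is a function of $Y$ and $a$. On success, $\langle\eta,y\rangle\ge\|y\|-\frac2{25}\sqrt{bD}$. In all cases, $\langle\eta,y\rangle\ge-\|y\|$.

Each $y_i$ with $i\in T$ is a sum of $D$ independent signs. Its second and fourth moments give $\mathbb E|y_i|\ge\sqrt{D/3}$, so $\mathbb E\|y\|\ge\sqrt{bD/3}$. The scheme succeeds with probability at least $2/3$ for every fixed $s$ and $a$, and so
$$\mathbb E\langle\eta,y\rangle\ge\tfrac13\sqrt{bD/3}-\tfrac2{25}\sqrt{bD}\ge\tfrac1{10}\sqrt{bD}.$$

On the other hand, $a$ is independent of $(s,Y)$, so $\mathbb E[y_i\mid Y,a]=\sum_u\bar s_{iu}a_u$. By Cauchy–Schwarz,
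$$\big(\mathbb E\langle\eta,y\rangle\big)^2\le\mathbb E\big\|\mathbb E[y\mid Y,a]\big\|^2=\sum_{i\in T}\ \sum_{u\text{ meeting }i}\mathbb E\,\bar s_{iu}^{\,2}.$$
Thus the $bD$ signs in the rows of each line contribute at least $bD/100$ to (10). Summing over all lines of all blocks gives $S=\Omega(ND)$. ∎

**Proof of Theorem 17.** Let $n=\lfloor(N-1)/4\rfloor$, and give every even position weight 1. For $0\le r<n$, name the positions $4r+1$ and $4r+3$ as $(r,+)$ and $(r,-)$. Choose independent uniform signs $s_r$, and give $(r,s_r)$ weight 1. All other weights are 0.

Call an odd position a *spike* of $\mathbf H$ if $\mathbf H$ has a jump on both sides of it. A $K$-bucket histogram has fewer than $K/2$ spikes.

Choose distinct $r_1,\dots,r_{2K}$ uniformly at random. Suppose that we know $s_{r_j}$ for $j<2K$ and want to guess $s=s_{r_{2K}}$. Pick a fresh uniform sign $a$. Let $\mathbf A$ be 1 at $(r_j,-s_{r_j})$ for $j<2K$ and at $(r_{2K},a)$, and 0 elsewhere. At most one of these positions has positive weight, so $\Phi_B=0$. Guess $s=a$ if $(r_{2K},a)$ is a spike of the output, and guess $s=-a$ otherwise.

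If $s=a$, an output of error zero has a spike there, so the guess is right with probability at least $2/3$. If $s=-a$, the decoder's input is symmetric in $r_1,\dots,r_{2K}$, so that position is a spike with probability at most $1/4$. The guess is therefore right with probability at least $2/3$ in both cases.

Let $Y$ be the summary together with the scheme's random bits. Expand $I(s_0,\dots,s_{n-1};Y)\le S$ by the chain rule in a uniformly random order. By Fano's inequality, each term from the $2K$-th onward is at least a positive absolute constant. Hence $S=\Omega(n-2K)=\Omega(N)$. ∎

## References

[1] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. ITCS 2016.

[2] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NIPS 2007.

[3] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC 2018.

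[4] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput. 41(6), 2012.

[5] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS 2018.

[6] D. Dai, P. Rigollet, T. Zhang. Deviation optimal learning using greedy Q-aggregation. Ann. Statist. 40(3), 2012.

[7] S. Deep, A. Gruenheid, P. Koutris, J. Naughton, S. Viglas. Comprehensive and efficient workload compression. arXiv:2011.05549, 2020.

[8] A. Gilbert, Y. Kotidis, S. Muthukrishnan, M. Strauss. Optimal and approximate computation of summary statistics for range aggregates. PODS 2001.

[9] C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. J. Amer. Statist. Assoc., 2024.

[10] A. Jambulapati, A. Sidford. Efficient $\tilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. SODA 2018.

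[11] V. Kanade, P. Rebeschini, T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

[12] N. Koudas, S. Muthukrishnan, D. Srivastava. Optimal histograms for hierarchical range queries. PODS 2000.

[13] R. Kyng, S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. FOCS 2016.

[14] L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.

[15] S. Muthukrishnan, M. Strauss. Rangesum histograms. SODA 2003.

[16] S. Muthukrishnan, M. Strauss, X. Zheng. Workload-optimal histograms on streams. Manuscript, December 2004. Also ESA 2005.

[17] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA 2020.

[18] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA 2018.

[19] J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning 8, 2015.

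[20] R. Vershynin. High-Dimensional Probability. Cambridge University Press, first edition, 2018.
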